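# On Linear and Translation-Equivariant Bregman Relatively Nonexpansive Mappings in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract :** In this paper, we determine, for all $1<p,r<\infty$, which continuous affine self-mappings of $L^r$ with more than one fixed point are Bregman relatively nonexpansive for the distance $D_p$. If $p\ne r$, they are exactly the linear isometries. If $p=r\neq2$, they split into a linear isometry of a band and a mapping with a single fixed point. The rigidity extends to nonlinear mappings. On a probability space, if $p\ge r$ and $r$ is not an even integer, then a continuous Bregman relatively nonexpansive self-mapping of $L^r$ which fixes $0$ and commutes with the addition of constants preserves the distribution of every function. This can fail when $p=r$ is even. For $p=r>2$, we also find exactly the constant-bound order intervals on which a non-isometric doubly stochastic operator is Bregman relatively nonexpansive.

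**Keywords :** Bregman relatively nonexpansive mapping; Split feasibility problem; Banach space; Isometry; Equimeasurability

**2020 Mathematics Subject Classification :** 47H09; 47J25; 46B04; 46E30

## 1 Introduction

Let $E_1$ and $E_2$ be $p$-uniformly convex and uniformly smooth real Banach spaces, let $C\subset E_1$ and $Q\subset E_2$ be closed convex sets, and let $A:E_1\to E_2$ be bounded and linear. The *split feasibility problem* of Censor and Elfving [1] asks for a point
$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1.1}$$
Schöpfer et al. [2] treated (1.1) in such spaces by means of the Bregman distance
$$D_p(x,y)=\frac1q\|x\|^p-\langle Jx,y\rangle+\frac1p\|y\|^p,\qquad \frac1p+\frac1q=1, \tag{1.2}$$
where $J$ is the derivative of $\frac1p\|\cdot\|^p$. Shehu et al. [3] added a fixed point constraint. Later, Cholamjiak and Sunthrayuth [4] studied the scheme
$$\begin{cases}x_n=\Pi_CJ^{-1}\big(Ju_n-\lambda_nA^*J(I-P_Q)Au_n\big),\\ u_{n+1}=\Pi_CJ^{-1}\big[\alpha_nJu+(1-\alpha_n)\big(\beta_nJx_n+(1-\beta_n)JT_nx_n\big)\big].\end{cases} \tag{1.3}$$
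Here $\Pi_C$ and $P_Q$ are the Bregman and metric projections. Each mapping $T=T_n$ is Bregman relatively nonexpansive, and so satisfies
$$D_p(Tx,v)\le D_p(x,v)\quad\text{for all }x\in C\text{ and all fixed points }v. \tag{1.4}$$

It is remarked in [4] that (1.4) reduces to quasi-nonexpansiveness in a Hilbert space with $p=2$. There it holds for every linear contraction, including the averaging operators of image reconstruction. However, the framework of [4] also contains every space $L^r$ with $1<r\le p$ and $p\geq2$. This leads to the following question.

*Which linear operators, and more generally which smoothing operators, satisfy (1.4) in these other spaces?*

Our answer has four parts.

1. Let $p\ne r$. A continuous affine self-mapping of $L^r$ with more than one fixed point satisfies (1.4) if and only if it is a linear isometry. For $p=r\ne2$, one more summand, with a single fixed point, may occur (Theorem 3.4).
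2. Let $T$ be a continuous self-mapping of $L^r$ over a probability space, with $T0=0$ and $T(x+t)=Tx+t$ for all constants $t$. Suppose that $p\ge r$, or that $T$ maps simple functions to bounded ones. If $r$ is not an even integer, then (1.4) forces $Tx$ to have the same distribution as $x$ (Theorem 3.1). Even values of $p=r$ are true exceptions (Example 3.3).
3. Let $p=r>2$ and $\beta>\max\{\alpha,0\}$. A non-isometric doubly stochastic operator satisfies (1.4) on $\{\alpha\le x\le\beta\}$ if and only if $(p-1)\alpha\ge(p-2)\beta$ (Theorem 3.6).
4. In a smooth Banach space of dimension at least two, all linear contractions satisfy (1.4) only if the space is a Hilbert space and $p=2$ (Theorem 3.7).

Condition (1.4) was studied by Butnariu et al. [5] and, for $p=2$, by Matsushita and Takahashi [6]; see [7] for a recent account. We know of no earlier description of the linear operators that satisfy it. With the arguments of $D_2$ in the opposite order there is no restriction, since all linear contractions then qualify [8].

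The closest earlier result is the equimeasurability theorem of Plotkin [9] and Rudin [10], by which the function $t\mapsto\|1+tx\|_r$ determines the distribution of $x$ when $r$ is not even. For $p=r$, part 2 is essentially their theorem combined with Lemma 2.2 below. For $p\ne r$, the identity that we obtain is nonlinear in the distributions and needs other arguments. The $L^p$-projections in Theorem 3.7 are those of Behrends et al. [11]. The convexity of a Bregman distance in its gradient argument, which underlies part 3, was studied by Bauschke and Borwein [12].

## 2 Preliminaries

Throughout, $1<p,r<\infty$, and $E$ is a smooth real Banach space of dimension at least two. "Even" means "an even integer", and isometries need not be surjective.

For a mapping $T:C\to E$, let $F(T)$ be its set of fixed points. Let $\widehat F(T)$ be the set of weak limits of sequences $\{x_n\}\subset C$ with $\|x_n-Tx_n\|\to0$.

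**Definition 2.1.** A mapping $T:C\to E$ is *Bregman quasi-nonexpansive* if $F(T)\ne\emptyset$ and (1.4) holds. It is *Bregman relatively nonexpansive* if also $\widehat F(T)=F(T)$. For $z\ne0$, a mapping $T:E\to E$ is *$z$-equivariant* if
$$T(x+tz)=Tx+tz,\qquad\forall x\in E,\ t\in\mathbb R.$$

A continuous affine mapping is weakly continuous, so for it the first two notions coincide. It is $z$-equivariant whenever $z$ is the difference of two distinct fixed points. We write
$$\Delta(x):=\|x\|^p-\|Tx\|^p .$$

**Lemma 2.2.** *Let $T:E\to E$.*

(i) *If $T$ is Bregman quasi-nonexpansive and $z$-equivariant, then*
$$\|x+tz\|^p-\|Tx+tz\|^p=\Delta(x),\qquad\forall x\in E,\ t\in\mathbb R. \tag{2.1}$$
*If also $T0=0$, then $\Delta\ge0$.*

(ii) *If $T0=0$, $\Delta\ge0$ and (2.1) holds for every $z\in F(T)$, then $T$ is Bregman quasi-nonexpansive.*

*Proof.* By (1.2),
$$D_p(x,v)-D_p(Tx,v)=\tfrac1q\Delta(x)-\langle Jx-JTx,v\rangle. \tag{2.2}$$

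(i) The set $F(T)$ contains a line $v_0+\mathbb Rz$, and (2.2) is nonnegative for all $v$ on this line. Hence $\langle Jx-JTx,z\rangle=0$ for all $x$. By equivariance, the derivative in $t$ of the left side of (2.1) is $p\langle J(x+tz)-JT(x+tz),z\rangle=0$. This proves (2.1). For the last claim, take $v=0$ in (2.2).

(ii) Differentiating (2.1) at $t=0$ shows that the last term of (2.2) vanishes for $v\in F(T)$. □

Next, let $(X,\mu)$ be a $\sigma$-finite measure space such that the real space $L^r=L^r(X,\mu)$ has dimension at least two. Fix $z\in L^r\setminus\{0\}$. Put $S=\{z\ne0\}$, and let $m$ be the finite measure $|z|^r\mu$ on $S$.

For $x\in L^r$, let $\nu_x$ be the distribution of $x/z$ under $m$, and put
$$c(x)=\int_{X\setminus S}|x|^r\,d\mu,\qquad w(x)=\int_{\{x=0\}}|z|^r\,d\mu .$$
Then $\nu_x(\{s\})=w(x-sz)$, and
$$\|x+tz\|^r=c(x)+\int|t+s|^r\,d\nu_x(s). \tag{2.3}$$
We call $x$ *$z$-simple* if $\nu_x$ has finite support. Such functions are dense in $L^r$. Moreover, if $x_n\to x$ in $L^r$, then $\nu_{x_n}\to\nu_x$ weakly.

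**Lemma 2.3.** *For each $x\in L^r$ there is a polynomial $P$ such that, as $t\to0$,*
$$\|x+tz\|^r=P(t)+w(x)|t|^r+o(|t|^r). \tag{2.4}$$
*If $x\ne0$, there is a polynomial $\widetilde P$ such that*
$$\|x+tz\|^p=\widetilde P(t)+\tfrac pr\|x\|^{p-r}w(x)|t|^r+o(|t|^r). \tag{2.5}$$

*Proof.* Put $g(s)=|1+s|^r-\sum_{0\le j\le r}\binom rjs^j$. Then $g(s)=o(|s|^r)$ as $s\to0$, and $|g(s)|\le K|s|^r$ on $\mathbb R$ for some constant $K$. On $\{x\ne0\}$ we have
$$|x+tz|^r=\sum_{0\le j\le r}\binom rj|x|^r(z/x)^jt^j+|x|^rg(tz/x).$$
The coefficients are integrable by Hölder's inequality. The integral of the last term is $o(|t|^r)$ by dominated convergence. The set $\{x=0\}$ contributes $w(x)|t|^r$, which gives (2.4).

If $x\neq0$, then $P(0)=\|x\|^r>0$, so $P^{p/r}$ is smooth near $0$. Raising (2.4) to the power $p/r$ gives (2.5). □

We shall use the following elementary fact.

$(*)$ *If $\gamma>0$ is not even and $b|t|^\gamma=P(t)+o(|t|^\gamma)$ as $t\to0$ for a polynomial $P$, then $b=0$.*

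Indeed, $P$ has no terms of degree less than $\gamma$, and a term of odd degree $\gamma$ changes sign at $0$.

**Lemma 2.4.** *Suppose that $r$ is not even, and let $x,y\in L^r$.*

(i) *If $\|x+tz\|^r-\|y+tz\|^r$ is independent of $t$, then $\nu_x(\{s\})=\nu_y(\{s\})$ for all $s$.*

(ii) *Suppose that $p\ne r$, $x\ne0$, $w(x)>0$, and $\|x+tz\|^p-\|y+tz\|^p$ is independent of $t$. Then $y\ne0$ and*
$$w(y)\|y\|^{p-r}=w(x)\|x\|^{p-r}. \tag{2.6}$$

*Proof.* For (i), apply (2.4) and $(*)$ to $x-sz$ and $y-sz$.

For (ii), suppose first that $y=0$. By (2.5),
$$\|z\|^p|t|^p=P(t)+b|t|^r+o(|t|^r)$$
with a polynomial $P$ and $b>0$. If $p>r$ or $p$ is even, this contradicts $(*)$ with $\gamma=r$. Otherwise it contradicts $(*)$ with $\gamma=p$. Hence $y\ne0$, and (2.6) follows from (2.5) and $(*)$. □

**Lemma 2.5.** *Let $\phi$ and $\psi$ be nonconstant real polynomials with positive leading coefficients, and suppose that $\phi$ has a simple complex root. Let $a>0$, $a\ne1$. If $\phi(t)^a-\psi(t)^a=\delta$ for all large $t$, then $\delta=0$.*

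*Proof.* Suppose that $\delta\ne0$, and put $V=\phi^a$. We have $V'=aV\phi'/\phi$ and $V'=a(V-\delta)\psi'/\psi$. Hence
$$V\Big(\frac{\psi'}\psi-\frac{\phi'}\phi\Big)=\delta\,\frac{\psi'}\psi\not\equiv0,$$
so $V$ is a rational function. The residue of $V'/V=a\phi'/\phi$ at a simple root of $\phi$ is $a$. Thus $a$ is an integer, and $a\ge2$. Then
$$\delta=(\phi-\psi)(\phi^{a-1}+\phi^{a-2}\psi+\dots+\psi^{a-1}).$$
The second factor has positive degree, which is impossible. □

**Lemma 2.6.** *If $x_0,\dots,x_k\in L^r$, then $w(x_0+s_1x_1+\dots+s_kx_k)$ takes the same value for almost all $s\in\mathbb R^k$.*

*Proof.* Consider a point of $X$ where the functions $x_i$ do not all vanish. The set of $s$ for which the sum vanishes at this point is Lebesgue null. By Fubini's theorem, for almost all $s$ the zero set of the sum is the common zero set of the $x_i$, up to a null set. □

## 3 Main Results

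**Theorem 3.1.** *Let $T:L^r\to L^r$ be continuous, $z$-equivariant and Bregman quasi-nonexpansive with respect to $D_p$, and let $T0=0$. Suppose that $p\ge r$, or that the following condition holds:*

(B) *$\nu_{Tx}$ has bounded support whenever $x$ is $z$-simple.*

*Then the following assertions hold for every $x\in L^r$:*

(i) *if $p\ne r$, then $\|Tx\|=\|x\|$;*

(ii) *if $r$ is not even, then $\nu_{Tx}=\nu_x$;*

(iii) *if $r$ is even, then $\nu_{Tx}$ and $\nu_x$ have the same moments of orders $1,\dots,r-1$.*

*Proof.* Put $a=p/r$, $y=Tx$ and $\delta=\Delta(x)$. By Lemma 2.2, $\delta\ge0$ and
$$\|x+tz\|^p-\|y+tz\|^p=\delta,\qquad\forall t\in\mathbb R. \tag{3.1}$$

We first prove (i), so let $a\ne1$. By continuity, it suffices to show that $\delta=0$ for a dense set of $x$. We distinguish three cases, which together cover the hypotheses.

**Case 1.** Suppose that $r$ is even, or that $r$ is an odd integer and (B) holds. Put
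$$\phi_x(t)=c(x)+\int(t+s)^r\,d\nu_x(s).$$
This is a polynomial of degree $r$ with leading coefficient $m(S)$. If $x$ is $z$-simple, then (2.3) and (3.1) give $\phi_x(t)^a-\phi_y(t)^a=\delta$ for large $t$. By Lemma 2.5, it suffices to show that the $z$-simple $x$ for which $\phi_x$ has only simple roots are dense. Let $x$ be $z$-simple.

Suppose first that $\mu(X\setminus S)>0$. Changing $x$ on $X\setminus S$ alters only the constant term of $\phi_x$, and only finitely many constant terms produce a multiple root. So an arbitrarily small change suffices.

Suppose next that $\mu(X\setminus S)=0$. Choose $B\subset S$ such that $B$ and $S\setminus B$ are non-null, and put $e=z1_B$. The polynomial
$$\phi_e(t)=m(B)(t+1)^r+m(S\setminus B)\,t^r$$
has the $r$ distinct roots $1/(\zeta-1)$, where $\zeta^r=-m(S\setminus B)/m(B)$. The discriminant of $\phi_{x+\theta(e-x)}$ is a polynomial in $\theta$ which does not vanish at $\theta=1$. Hence it is nonzero for arbitrarily small $\theta$.

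Note that this case does not use the assumption $T0=0$.

**Case 2.** Suppose that $r$ is not even and $p>r$. Let $x\notin\mathbb Rz$ be $z$-simple, and let $s_1,\dots,s_n$ be the atoms of $\nu_x$. Apply Lemma 2.4 (ii) to $x-s_iz$ and $y-s_iz$. Since $\delta\ge0$, we get
$$\nu_y(\{s_i\})=\nu_x(\{s_i\})\left(\frac{\|x-s_iz\|}{\|y-s_iz\|}\right)^{p-r}\ge\nu_x(\{s_i\}). \tag{3.2}$$
The numbers $\nu_x(\{s_i\})$ add up to $m(S)$, which is also the total mass of $\nu_y$. Therefore equality holds in (3.2), and $\delta=0$.

**Case 3.** Suppose that $r$ is not an integer and (B) holds. Let $x\notin\mathbb Rz$ be $z$-simple, and suppose that $\delta>0$. After subtracting the same multiple of $z$ from $x$ and $y$, we may assume that the least atom of $\nu_x$ is $0$. By Lemma 2.4 (ii), $y\ne0$ and $w(y)>0$. Hence $y\notin\mathbb Rz$.

For $\operatorname{Im}\zeta\ge0$, with arguments taken in $[0,\pi]$, define
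$$\Phi(\zeta)=c(x)+\int(\zeta+s)^r\,d\nu_x(s),\qquad\Psi(\zeta)=c(y)+\int(\zeta+s)^r\,d\nu_y(s).$$
Both functions are continuous on the closed upper half-plane and holomorphic in its interior. The function $G(\xi)=(\xi^a-\delta)^{1/a}$ is holomorphic near the half-line $(\delta^{1/a},\infty)$.

For $t\ge0$, we have $\Phi(t)=\|x+tz\|^r>\delta^{1/a}$. Thus $G\circ\Phi$ is defined on a union of half-discs centered at the points of $[0,\infty)$. By (B) and (3.1), it agrees with $\Psi$ for large real $t$. The reflection principle and the identity theorem show that $G\circ\Phi=\Psi$ on this union. In particular, this holds for small real $t<0$.

Fix such a $t$, and put $\omega=e^{i\pi r}$ and $h=w(x)|t|^r$. Splitting the integrals according to the sign of $t+s$, we obtain real numbers $\xi,\xi_1,h_1$ such that
$$\Phi(t)=\xi+\omega h,\quad\|x+tz\|^r=\xi+h,\qquad\Psi(t)=\xi_1+\omega h_1,\quad\|y+tz\|^r=\xi_1+h_1.$$
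Moreover, $\xi\to\|x\|^r$ as $t\to0$. Since $\|y+tz\|^r=G(\xi+h)$, Taylor's formula gives
$$h_1=\frac{G(\xi+\omega h)-G(\xi+h)}{\omega-1}=G'(\xi)h+\frac{\omega+1}2G''(\xi)h^2+O(h^3).$$
The left side is real, while $\operatorname{Im}\omega\ne0$. Taking imaginary parts, dividing by $h^2$ and letting $t\to0$, we get $G''(\|x\|^r)=0$. But
$$G''(\xi)=(1-a)\,\delta\,\xi^{-a-1}(1-\delta\xi^{-a})^{1/a-2}\ne0 .$$
This contradiction proves (i).

By (i) when $p\ne r$, and by (3.1) when $p=r$, the difference $\|x+tz\|^r-\|y+tz\|^r$ is independent of $t$. If $r$ is even, comparing the coefficients of $t,\dots,t^{r-1}$ in (2.3) gives (iii). If $r$ is not even, Lemma 2.4 (i) gives $\nu_y=\nu_x$ for $z$-simple $x$, and (ii) follows by density and continuity. □

**Remark 3.2.** Condition (B) is automatic if $S$ is a finite union of atoms. It also holds if $\mu$ is finite, $z=1$ and $T$ is order preserving.

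For $p<r$, condition (B) can be dropped if $r$ is even, by Case 1. It can also be dropped if $p$ is not even. Indeed, (3.1) gives $\|z+sx\|^p-\|z+sy\|^p=\delta|s|^p$. By (2.5), with the roles of the two functions exchanged, the left side is a polynomial plus $O(|s|^r)$. Hence $\delta=0$ by $(*)$.

We do not know whether (B) can be dropped when $p$ is even and $r>p$ is not. That range lies outside the framework of [4].

The next example shows that assertions (i) and (ii) can both fail when $p=r$ is even.

**Example 3.3.** Let $p=r$ be even, let $E=\mathbb R^p$ with the $\ell^p$-norm, and let $z=(1,\dots,1)$. Put
$$\pi_x(s)=\prod_{i=1}^p(s-x_i),\qquad\varepsilon(x)=\min\{|\pi_x(s)|:\pi_x'(s)=0\}.$$
The function $\varepsilon$ is continuous and invariant under translation by multiples of $z$. It vanishes exactly when two coordinates coincide.

If $\varepsilon(x)>0$, then the local minima of $\pi_x+\varepsilon(x)$ are nonpositive and its local maxima are positive. So this polynomial has $p$ real roots, counted with multiplicity. Let $Nx$ list these roots in the same relative order as the coordinates of $x$. If $\varepsilon(x)=0$, put $Nx=x$. The mapping $N$ is $z$-equivariant. It is continuous, because the ordered roots depend continuously on the coefficients.

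Only the constant term of the polynomial has changed, so Newton's identities give
$$\|Nx\|^p=\|x\|^p-p\,\varepsilon(x).$$
Let $U$ be the cyclic shift of the coordinates, and put $T=UN$. If $Tx=x$, then $\varepsilon(x)=0$, and hence $Ux=x$. Thus $F(T)=\mathbb Rz$, and $\widehat F(T)=F(T)$ by continuity. By Lemma 2.2 (ii), $T$ is Bregman relatively nonexpansive. Yet it strictly decreases the norm of every vector with distinct coordinates.

For affine mappings, we need neither (B) nor any parity assumption.

**Theorem 3.4.** *Let $T:L^r\to L^r$ be a continuous affine mapping with more than one fixed point.*

(i) *If $p\ne r$, then $T$ is Bregman relatively nonexpansive if and only if it is a linear isometry.*

(ii) *If $p=r\ne2$, then $T$ is Bregman relatively nonexpansive if and only if, for some measurable set $Y$,*
$$T=U\oplus R\quad\text{on}\quad L^p(Y)\oplus L^p(X\setminus Y),$$
*where $U$ is a linear isometry and $R$ is an affine Bregman relatively nonexpansive mapping with exactly one fixed point.*

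A linear operator whose only fixed point is $0$ is Bregman relatively nonexpansive if and only if its norm is at most one. The same is true of every linear operator when $p=r=2$. Hence the theorem describes all linear Bregman relatively nonexpansive operators on $L^r$.

*Proof.* Linear isometries satisfy (1.4) by Lemma 2.2 (ii). When $p=r$, the distance $D_p$ is additive over the decomposition in (ii). This proves the "if" parts.

Conversely, let $T$ be Bregman relatively nonexpansive, and write $Tx=Lx+b$ with $L$ linear. Take $z\in F(L)\setminus\{0\}$. Then $T$ is $z$-equivariant, so (2.1) holds.

**Case 1.** Suppose that $p\ne r$. If $r$ is even, then Case 1 of the proof of Theorem 3.1 gives $\|Tx\|=\|x\|$ for all $x$. In particular $b=0$, and we are done. So assume that $r$ is not even.

We first show that $b=0$. Since $\dim L^r\ge2$, there is $x\ne0$ with $w(x)>0$. By (2.6),
$$w(sLx+b)\,\|sLx+b\|^{p-r}=w(x)\,\|sx\|^{p-r},\qquad s\ne0.$$
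By Lemma 2.6, there is a constant $\kappa$ with $\|sLx+b\|=\kappa|s|$ for almost all $s$. Letting $s\to0$ gives $b=0$.

If $S$ is a finite union of atoms, then (B) holds, and Theorem 3.1 (i) applies. Assume that it is not. For a non-null set $B\subset S$, put
$$V_B=\{x\in L^r:x=0\text{ on }B\}.$$
On each finite-dimensional subspace of $V_B$, the ratio $\|Tx\|/\|x\|$ is constant almost everywhere, by (2.6) and Lemma 2.6. By continuity, it is constant on $V_B\setminus\{0\}$. Thus there is a number $d_B$ such that
$$\Delta(x)=d_B\|x\|^p,\qquad\forall x\in V_B.$$

Let $B_1,B_2,B_3$ be a partition of $S$ into non-null sets, and put $z_i=z1_{B_i}$ and $m_i=m(B_i)$. Since $z_3\in V_{B_1}\cap V_{B_2}$, we have $d_{B_1}=d_{B_2}=:d$. The function $z_3+sz_2$ lies in $V_{B_1}$. Subtracting $sz$ from it gives $(1-s)z_3-sz_1\in V_{B_2}$. Hence, by (2.1),
$$d\,(m_3+m_2|s|^r)^{p/r}=d\,(m_3|1-s|^r+m_1|s|^r)^{p/r},\qquad\forall s\in\mathbb R.$$
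Differentiating at $s=0$ gives $d=0$.

Now let $x$ be $z$-simple. Since $S$ is not a finite union of atoms, the partition above can be chosen so that $x/z$ is equal to a constant $s$ on $B_1$. Then $\Delta(x)=\Delta(x-sz)=0$. By density, $T$ is an isometry.

**Case 2.** Suppose that $p=r\ne2$. Let $v_0\in F(T)$ and $v\in F(L)$. Divide the inequality
$$D_p(T(sx),v_0+sv)\le D_p(sx,v_0+sv)$$
by $s^p$, and let $s\to\infty$. This shows that $L$ is Bregman quasi-nonexpansive. In particular $\|L\|\le1$, and Theorem 3.1 applies to $L$. We claim that
$$\nu_{Lx}=\nu_x,\qquad\forall x\in L^p. \tag{3.3}$$

If $p$ is not even, this is Theorem 3.1 (ii). Let $p\ge4$ be even. By Theorem 3.1 (iii), $L$ preserves second moments, so $Lx=0$ on $S$ whenever $x=0$ on $S$. For $B\subset S$, put $g=L(z1_B)/z$ on $S$. Then
$$\int g^2\,dm=\int g^3\,dm=m(B),\qquad\int g^4\,dm\le m(B).$$
The last inequality follows from Theorem 3.1 (iii) if $p\ge6$, and from $\|L\|\le1$ if $p=4$. Hence $\int g^2(1-g)^2\,dm\le0$, so $g$ is the indicator of a set of measure $m(B)$. By linearity, disjoint sets give disjoint sets. This proves (3.3) for $z$-simple $x$, and hence for all $x$.

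By (3.3), $L$ maps $L^p(X\setminus S)$ into itself. For $x\in L^p(S)$, it gives $\|1_SLx\|=\|x\|\ge\|Lx\|$. So $L$ maps $L^p(S)$ isometrically into itself.

Next, (2.1) with $x=0$ shows that $\|tz\|^p-\|b+tz\|^p$ is independent of $t$. Therefore $b=0$ on $S$. This follows from Lemma 2.4 (i) if $p$ is not even, and from the coefficient of $t^{p-2}$ if $p$ is even.

These conclusions hold for the support $S$ of every nonzero $z\in F(L)$. By $\sigma$-finiteness, there is a countable union $Y$ of such supports with $F(L)\subset L^p(Y)$. The operator $L$ commutes with multiplication by the indicator of each support. So $Y$ splits into countably many disjoint sets, each contained in one support, whose indicators commute with $L$. It follows that $L$ commutes with $1_Y$ and is isometric on $L^p(Y)$. Also, $b=0$ on $Y$.

Thus $T=U\oplus R$, where $U$ is a linear isometry. The mapping $R$ has exactly one fixed point, because $F(T)\neq\emptyset$ and $F(L)\subset L^p(Y)$. Applying (1.4) to points of $L^p(X\setminus Y)$ shows that $R$ is Bregman relatively nonexpansive. □

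**Corollary 3.5.** *Let $\mu$ be a probability measure, and let $(p,r)\ne(2,2)$.*

(i) *A bounded linear operator on $L^r$ with $T1=1$ is Bregman relatively nonexpansive if and only if it is an isometry.*

(ii) *If $T$ satisfies the hypotheses of Theorem 3.1 with $z=1$, then $Tx$ and $x$ have the same mean and the same variance for every $x\in L^r\cap L^2$.*

*Proof.* Part (i) follows from Theorem 3.4. When $p=r$, the set $X\setminus Y$ must be null, since $R$ fixes both $0$ and $1_{X\setminus Y}$.

Part (ii) follows from Theorem 3.1 (ii) if $r$ is not even, and from Theorem 3.1 (iii) if $r\ge4$ is even. If $r=2$, combine Theorem 3.1 (i) and (iii). □

Thus, unless $p=r=2$, no conditional expectation other than the identity satisfies (1.4) on all of $L^r$. On a finite set of pixels, part (ii) excludes every continuous denoiser which fixes the constant images, commutes with grey-level shifts and lowers the variance of even one image.

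In (1.3), the mappings need only be defined on the set $C$. We now find exactly how small an order interval must be for averaging operators to become admissible. Recall that a positive linear operator $T$ is *doubly stochastic* if $T1=1$ and $\int Tx\,d\mu=\int x\,d\mu$ for all $x$.

**Theorem 3.6.** *Let $\mu$ be a probability measure, let $p=r>2$, and let $T$ be a doubly stochastic operator on $L^p$ which is not an isometry. Let $C=\{x:\alpha\le x\le\beta\}$ with constants $\alpha<\beta$ and $\beta>0$. Then $T|_C$ is Bregman relatively nonexpansive if and only if*
$$(p-1)\alpha\ge(p-2)\beta. \tag{3.4}$$

The case $\beta\le0$ reduces to this one by replacing $x$ with $-x$.

*Proof.* For $s>0$, put $f(s)=\frac1qs^p-\beta s^{p-1}$. Then
$$f''(s)=(p-1)s^{p-3}\big((p-1)s-(p-2)\beta\big).$$
For positive $x\in C$ and for $v\in C$, we have
$$D_p(x,v)=\int f(x)\,d\mu+\int(\beta-v)x^{p-1}\,d\mu+\frac1p\|v\|^p. \tag{3.5}$$

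Suppose that (3.4) holds. Then $\alpha>0$, and both $f$ and $s\mapsto s^{p-1}$ are convex on $[\alpha,\beta]$. For $x\in C$, Jensen's inequality gives
$$f(Tx)\le T(f(x)),\qquad(Tx)^{p-1}\le T(x^{p-1}).$$
Let $v\in F(T)\cap C$. Since $T$ is a contraction on $L^2$, its adjoint also fixes $\beta-v\ge0$. Substituting in (3.5), we obtain $D_p(Tx,v)\le D_p(x,v)$.

Suppose that (3.4) fails. Choose
$$\max\{\alpha,0\}<s_0<s_1<\frac{p-2}{p-1}\,\beta .$$
Then $f$ is strictly concave on $[s_0,s_1]$. If $T$ mapped all indicators to indicators, it would preserve their measure and disjointness, and so would be an isometry. Hence there is a set $B$ such that $g=T1_B$ is not an indicator, while $0\le g\le1$. For $x=s_0+(s_1-s_0)1_B\in C$, we get
$$\int f(Tx)\,d\mu>\int\big((1-g)f(s_0)+gf(s_1)\big)\,d\mu=\int f(x)\,d\mu .$$
By (3.5), condition (1.4) fails at the fixed point $v=\beta$. □

For example, in $L^3$ the largest admissible ratio $\beta/\alpha$ is $2$. The interval $\{0\le x\le1\}$ is not admissible for any $p>2$.

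Lemma 2.2 also gives information in general spaces.

**Theorem 3.7.** *Let $E$ be a smooth real Banach space of dimension at least two.*

(i) *Let $T$ be a bounded linear operator on $E$ such that $T^nx\to Px$ for every $x$. Then $T$ is Bregman relatively nonexpansive if and only if $\|T\|\le1$ and $P$ is an $L^p$-projection, that is,*
$$\|x\|^p=\|Px\|^p+\|x-Px\|^p,\qquad\forall x\in E. \tag{3.6}$$

(ii) *Every linear contraction on $E$ is Bregman relatively nonexpansive if and only if $p=2$ and $E$ is a Hilbert space.*

*Proof.* (i) The operator $P$ is a projection onto $F(T)$, and $PT=TP=P$. Suppose that $T$ is Bregman relatively nonexpansive. Then $\|T\|\le1$, and
$$\|x\|^p-\|Px\|^p=\sum_{n\ge0}\Delta(T^nx).$$
By (2.1), the sum does not change when $x$ is replaced by $x-Px$. This gives (3.6).

Conversely, (3.6) gives $\Delta(x)=\|x-Px\|^p-\|T(x-Px)\|^p$. This expression is invariant under translation by $F(T)$, and it is nonnegative when $\|T\|\le1$. So Lemma 2.2 (ii) applies.

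(ii) If $p=2$ and $E$ is a Hilbert space, then $D_2(x,y)=\frac12\|x-y\|^2$, and the claim is clear. For the converse, apply (i) to the norm-one projection $x\mapsto\langle Jz,x\rangle z$, where $\|z\|=1$. We obtain
$$\|y+tz\|^p=\|y\|^p+|t|^p\quad\text{whenever }\langle Jz,y\rangle=0 .$$
Hence every two-dimensional subspace of $E$ is isometric to $\ell_2^p$, the plane with the $\ell^p$-norm. In this plane, take $y=(1,-1)$ and $tz=(1,1)$. The same identity gives $2^p=4$. Thus $p=2$, and the parallelogram law holds in $E$. □

Finally, the exponent matters even in Hilbert spaces.

**Corollary 3.8.** *Let $H$ be a real Hilbert space of dimension at least two, and let $p\ne2$. If $T:H\to H$ is continuous, $z$-equivariant and Bregman quasi-nonexpansive with respect to $D_p$, then $\|Tx\|=\|x\|$ for all $x$. In particular, the only orthogonal projections that are Bregman relatively nonexpansive are $0$ and $I$.*

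*Proof.* For $x\notin\mathbb Rz$, the quadratic polynomial $\|x+tz\|^2$ has simple roots. By (2.1) and Lemma 2.5 with $a=p/2$, we get $\Delta(x)=0$. The first claim follows by continuity. The second follows because a nonzero projection is $z$-equivariant for every nonzero $z$ in its range. □
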